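\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Core}{\mathcal C}
\title{A Short Proof of the Nucleolus Formula\\[2pt]for $S$-$T$ Transversal Games with Nonempty Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the $S$-$T$ transversal game, a set of edges is worth the largest number of disjoint $S$-$T$ connectors that it contains. Liu, Xiao, and Fang showed that when the core is nonempty, the nucleolus is given by longest paths in two partial orders on blocks of edges. We give a short proof of their theorem. An integrality argument bounds the excesses at the proposed allocation, and a telescoping sum shows that no other core allocation meets this bound. The only combinatorial theorem needed for the formula is the connector packing theorem of Keijsper and Schrijver. For a game with $m$ edges and nonempty core, the proof computes the nucleolus from a maximum connector packing in $O(m^2)$ time, without flow computations.
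\end{abstract}

\section{Introduction}

Consider an undirected graph whose vertices are split into two nonempty classes $S$ and $T$. A set of edges is an $S$-$T$ connector if it links every vertex by a path to the opposite class. Keijsper and Schrijver~\cite{KS} determined the maximum number of disjoint connectors, and Keijsper~\cite{Keijsper} showed how to find them in polynomial time. In the \emph{$S$-$T$ transversal game} of Liu, Xiao, and Fang~\cite{LXF}, the edges are the players, and a coalition earns one unit for each of the disjoint connectors that it can assemble. The case $|S|=1$ is the network strength game~\cite{BB}.

The core consists of the divisions of the total value on which no coalition can improve. If it is nonempty, it contains the nucleolus~\cite{Schmeidler}, which can be found by the sequence of linear programs known as Maschler's scheme~\cite{MPS}. In several games on graphs and matroids, the nucleolus is read from the longest chains of a partial order on blocks of players. This approach has been used for spanning connectivity games~\cite{ALPS}, network strength and arboricity games with nonempty core~\cite{BB,XF}, and matroid packing and covering games~\cite{MP,Prime}.

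For transversal games with nonempty core, the corresponding result is \cite[Theorem~5.6]{LXF}. There is one order for each class. The share of an edge $e$ is proportional to a sum $h_e$ of two longest path lengths, with arcs of length $1$ or $\frac12$. The proof in~\cite{LXF}, the only one known to us, rewrites the second program of Maschler's scheme in terms of block prices. It uses weight splitting for matroid intersection, minimum cuts in closure networks, a tangent cone, integral transshipments, a decomposition of circulations, and a shift of prices between the two orders.

We prove the same theorem without rewriting the program. As in~\cite{LXF}, we assume that the core is nonempty and set aside the trivial games with two vertices or no connector. The main observation is that $h$ is an \emph{integer} vector in the relative interior of the cone generated by the core. On the scale of $h$, an excess that does not vanish on the whole core is therefore a positive integer, and hence at least one. For the converse, we write the unit vector of $e$ as a telescoping sum in which $h_e$ terms each dominate such an excess. These two steps prove the formula. When the core has more than one point, they also show that the second program has a unique optimal solution. The resulting algorithm omits the two maximum flows and the linear algebra of~\cite{LXF}.

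The formula, the description of the core, and the block incidence graph are due to~\cite{LXF}. We also keep three ideas from that paper: the scaling of capacities in Lemma~\ref{lem:scaling}, the use of the contracted vertex in Lemma~\ref{lem:enter}, and signed paths in the incidence graph. The exchange digraph of Section~\ref{sec:blocks} is a standard tool of matroid partition. All the facts that we need about these objects are proved below.

\section{Preliminaries}

\subsection{Cooperative games}
Let $(N,v)$ be a profit game, where $v:2^N\to\mathbb R$ and $v(\varnothing)=0$. For a coalition $C\subseteq N$ and a vector $x\in\mathbb R^N$, let $\chi^C$ be the incidence vector of $C$, put $x(C)=x^\top\chi^C$, and call $e(C,x)=x(C)-v(C)$ the \emph{excess} of $C$. An \emph{allocation} is a vector with $x(N)=v(N)$ at which every singleton has nonnegative excess. The \emph{core} $\Core$ is the set of allocations at which all excesses are nonnegative. The \emph{nucleolus} is the allocation whose list of excesses, sorted from smallest to largest, is lexicographically greatest~\cite{Schmeidler}.

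Suppose that $\Core\ne\varnothing$. A coalition is \emph{fixed} if its excess is constant on $\Core$, and \emph{slack} if its excess is positive at some point of $\Core$. Every unfixed coalition is slack. The optimal allocations of the first program in Maschler's scheme form the core, which contains the nucleolus. If the core has more than one point, the scheme continues with
\[
 (\mathrm{LP}_2)\qquad
 \max\{\varepsilon:\ x\in\Core,\ \ e(C,x)\ge\varepsilon\text{ for every unfixed }C\},
\]
and the nucleolus is among the optimal allocations of this program~\cite{MPS}.

\subsection{The \texorpdfstring{$S$-$T$}{S-T} transversal game}
Let $G=(V,E)$ be a loopless multigraph with $m$ edges, and let $\{S,T\}$ be a partition of $V$ into two nonempty classes. Edges between $S$ and $T$ are \emph{cross edges}, and the others are \emph{internal}. A \emph{connector} is a set $B\subseteq E$ such that no component of $(V,B)$ lies within one class. The transversal game is $(E,v)$, where $v(C)$ is the largest number of disjoint connectors inside $C$. Put $k=v(E)$.

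If $|V|=2$ or $k=0$, the game has only one allocation, so we assume $|V|\ge3$ and $k\ge1$. Then single edges have value zero, and inclusion minimal connectors have value one.

For a \emph{side} $i\in\{S,T\}$, let $H_i$ be the graph obtained by contracting the class $i$ to one vertex. We keep the loops, so that $H_i$ has edge set $E$. Every connector contains a spanning tree of $H_i$. For a partition $\Pi$ of $V(H_i)$, let $\delta_i(\Pi)$ be the set of edges whose ends lie in different parts.

\subsection{The packing theorem}

\begin{theorem}[Keijsper and Schrijver~\cite{KS}]\label{thm:KS}
Let $c\in\mathbb Z_+^E$ and let $j$ be a positive integer. There are connectors $B_1,\dots,B_j$, not necessarily distinct, with $\chi^{B_1}+\dots+\chi^{B_j}\le c$ if and only if
\[
 c(\delta_i(\Pi))\ge j(|\Pi|-1)
\]
for each side $i$ and each partition $\Pi$ of $V(H_i)$.
\end{theorem}

In~\cite{KS} the condition is written for collections of disjoint nonempty subsets of one class. These are the parts of $\Pi$ that avoid the contracted vertex. Taking for $c$ the all-ones vector $\one$ gives
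\begin{equation}\label{eq:cut}
 |\delta_i(\Pi)|\ge k(|\Pi|-1).
\end{equation}
A set $U\subseteq E$ is \emph{tight on side $i$} if $U=\delta_i(\Pi)$ for a partition $\Pi$ attaining equality in~\eqref{eq:cut}. It is \emph{tight} if it is tight on some side. The empty set is tight on both sides.

\section{The core}\label{sec:core}

The next lemma follows the scaling argument of \cite[Lemma~5.2]{LXF}. We state it in terms of tight sets, so that it also yields the description of the core.

\begin{lemma}\label{lem:scaling}
Let $z\in\mathbb Z^E$ satisfy $z(U)\ge0$ for every tight set $U$. Then there are coalitions $C_1,\dots,C_t$, not necessarily distinct, such that
\[
 x^\top z=e(C_1,x)+\dots+e(C_t,x)\qquad\text{whenever }x(E)=k.
\]
\end{lemma}

\begin{proof}
Put $q=1+\sum_e|z_e|$ and $c=q\one+z\ge0$. For $U=\delta_i(\Pi)$ we have
\[
 c(U)-qk(|\Pi|-1)=q\bigl(|U|-k(|\Pi|-1)\bigr)+z(U).
\]
If $\Pi$ attains equality in~\eqref{eq:cut}, the right side is $z(U)\ge0$. Otherwise it is at least $q+z(U)>0$. By Theorem~\ref{thm:KS}, $c$ is the sum of the incidence vectors of $qk$ minimal connectors and some singletons. Let $C_1,\dots,C_t$ be these coalitions. Their values add up to $qk$, so their excesses add up to $x^\top c-qk=x^\top z$.
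\end{proof}

Let $K$ be the cone generated by the incidence vectors of the tight sets. For a coalition $C$, define the linear function
\[
 \varphi_C(y)=y(C)-v(C)\,\frac{y(E)}{k}.
\]
It equals $e(C,y)$ when $y(E)=k$. Every connector has at least $|\Pi|-1$ edges in $\delta_i(\Pi)$. Hence $|C\cap U|\ge v(C)|U|/k$ for every tight set $U$, that is,
\begin{equation}\label{eq:phi}
 \varphi_C(\chi^U)\ge0 .
\end{equation}

\begin{theorem}\label{thm:core}
We have $\Core=\{x\in K:x(E)=k\}$. Equivalently, the core is the convex hull of the vectors $k\chi^U/|U|$, where $U$ ranges over the nonempty tight sets.
\end{theorem}

\begin{proof}
By~\eqref{eq:phi}, every $x\in K$ with $x(E)=k$ lies in the core. Conversely, $K$ has integer generators, so it is defined by finitely many inequalities $x^\top z\ge0$ with $z\in\mathbb Z^E$. Lemma~\ref{lem:scaling} applies to each such $z$ and shows that the inequality holds on the core.
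\end{proof}

\section{Edge blocks and their partial orders}\label{sec:blocks}

\subsection{Tight sets and exchanges}

Fix a packing of $k$ disjoint connectors and a side $i$. Choose disjoint spanning trees $F_1,\dots,F_k$ of $H_i$, one in each connector. The \emph{exchange digraph} $D_i$ has the edges of $G$ and one further node $o$ as its nodes. Its arcs are
\begin{enumerate}
 \item $g\to f$, whenever $g$ lies on the path of some $F_j$ between the ends of $f$;
 \item $f\to o$, whenever $f$ lies in none of the trees;
 \item $o\to f$, for every $f\in E$.
\end{enumerate}
Exchanges of this kind go back to matroid partition~\cite{Edmonds}. The following lemma belongs to the theory of principal partitions~\cite{Fujishige}; see \cite[Theorem~2]{MP} and \cite[Theorem~3.1]{Prime} for matroid versions.

\begin{lemma}\label{lem:closed}
A set $U\subseteq E$ is tight on side $i$ if and only if no arc of $D_i$ leaves $U$.
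\end{lemma}

\begin{proof}
Let $U=\delta_i(\Pi)$ with $|U|=k(|\Pi|-1)$. Each tree has at least $|\Pi|-1$ edges in $U$. Hence each has exactly this many, and the trees cover $U$. The forest $F_j\setminus U$ has $|\Pi|$ components, which must be the parts of $\Pi$. For $f\notin U$, the path of $F_j$ between the ends of $f$ therefore avoids $U$. So no arc leaves $U$.

Conversely, suppose that no arc leaves $U$. Then the trees cover $U$, and the ends of each edge outside $U$ are connected in every $F_j\setminus U$. Thus every $F_j\setminus U$ has the same components as $H_i-U$. Let $\Pi$ be the partition into these components. Each tree has exactly $|\Pi|-1$ edges in $U$, and they join different parts. Hence $U=\delta_i(\Pi)$ and $|U|=k(|\Pi|-1)$.
\end{proof}

The \emph{blocks} of side $i$ are the strongly connected components of $D_i$, and $[e]_i$ denotes the block containing $e$. Write $Q\preceq_i R$ if $R$ is reachable from $Q$. The block containing $o$ is the least element of this order. We call it the \emph{ground block} and denote it by $0$. All other blocks are \emph{active}.

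By Lemma~\ref{lem:closed}, the tight sets of side $i$ are the unions of upper sets of active blocks. In particular, for an active block $Q$, the union $U_Q$ of all blocks $R\succeq_i Q$ is the smallest tight set of side $i$ containing $Q$. So the blocks and their order depend only on the tight sets.

\paragraph{Agreement with the original blocks.}
This paragraph serves only to identify our formula with that of~\cite{LXF}. There the blocks and their order are obtained in the same way from a family $\mathcal U_i$, which is defined by one member $B$ of a maximum packing of minimal connectors. Given $U\subseteq E$, let $\Pi$ be the partition of $V(H_i)$ into the components of $B\setminus U$. The conditions for $U\in\mathcal U_i$ are that $B\cap U$ consists of bridges of $(V(H_i),B)$, that $U$ contains every edge that can replace one of these bridges, and that $|U|=k|B\cap U|$. In other words,
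\[
 |B\cap U|=|\Pi|-1,\qquad \delta_i(\Pi)\subseteq U,\qquad |U|=k|B\cap U|.
\]
By~\eqref{eq:cut}, these conditions force $U=\delta_i(\Pi)$ to be tight. Conversely, let $U=\delta_i(\Pi')$ with $|U|=k(|\Pi'|-1)$. Each connector of the packing has exactly $|\Pi'|-1$ edges in $U$, so $\Pi=\Pi'$ and the conditions hold. Thus $\mathcal U_i$ is the family of tight sets of side $i$.

\subsection{The block incidence graph}

The multigraph $J$ has one vertex for each active block of side $S$, one for each active block of side $T$, and a single vertex $0$ for the two ground blocks. Its edge set is $E$, and the ends of $e$ are $[e]_S$ and $[e]_T$. Thus the edges of $J$ at an active block are exactly the elements of that block. A block or an edge is \emph{rooted} if it lies in the component of $J$ containing $0$, and \emph{unrooted} otherwise.

An internal edge is a loop in $H_S$ or in $H_T$. On that side it lies in no tree and so belongs to the ground block. Hence every internal edge is rooted, and so are both of its blocks. The next lemma is the part of \cite[Lemma~4.5]{LXF} that we need.

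\begin{lemma}\label{lem:enter}
Every arc of $D_i$ that enters an unrooted block comes from a rooted block.
\end{lemma}

\begin{proof}
Let $g\to f$ be an arc with $f\in R$ and $g\notin R$, where $R$ is unrooted. We may assume $g\ne o$. Then $g$ lies on the cycle $Z$ that $f$ forms with one of the trees. Every edge of $Z$ reaches $f$ in $D_i$, so $Z\cap U_R\subseteq R$. The tight set $U_R$ has the form $\delta_i(\Pi)$ and contains $f$, so it contains at least two edges of the cycle $Z$. These lie in $R$ and are therefore cross edges. All cross edges meet the contracted vertex of $H_i$, so $Z$ has no further cross edge. Hence $g$ is internal, and its block is rooted.
\end{proof}

\section{The nucleolus}\label{sec:nucleolus}

From now on the core is assumed to be nonempty. By Theorem~\ref{thm:core}, some tight set is nonempty.

\subsection{Integer vectors and coalition excesses}

Let $K^\circ$ be the set of sums $\sum_U\lambda_U\chi^U$ over all tight sets in which every $\lambda_U$ is positive. This is the relative interior of $K$.

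\begin{lemma}\label{lem:integer}
Let $y\in K^\circ$ be an integer vector and put $\varepsilon=k/y(E)$. Then $\varepsilon y\in\Core$, and $e(C,\varepsilon y)\ge\varepsilon$ for every slack coalition $C$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:core} gives $\varepsilon y\in\Core$. A core allocation pays at least one to each of the $k$ connectors of a maximum packing, and hence exactly one. For such a connector $B$ we get $y(E)/k=y(B)\in\mathbb Z$. So $\varphi_C(y)$ is an integer for every $C$.

If $C$ is slack, Theorem~\ref{thm:core} gives a tight set $U$ with $\varphi_C(\chi^U)>0$. Since $y\in K^\circ$, it follows from~\eqref{eq:phi} that $\varphi_C(y)>0$. Hence $e(C,\varepsilon y)=\varepsilon\varphi_C(y)\ge\varepsilon$.
\end{proof}

\subsection{Longest paths and rooted chains}

Following~\cite{LXF}, define the \emph{block digraph} of side $i$ on the blocks of that side. It has an arc from $0$ to each active block, and an arc from $Q$ to $R$ whenever both are active and $R$ covers $Q$ in $\preceq_i$. An arc has length $1$ if both ends are rooted, and length $\frac12$ otherwise. Let $h^i_Q$ be the greatest length of a directed path from $0$ to $Q$, so that $h^i_0=0$, and put
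\[
 h_e=h^S_{[e]_S}+h^T_{[e]_T}\qquad(e\in E).
\]
Let $r^i_Q$ be the largest $r$ for which there is a chain
\begin{equation}\label{eq:chain}
 0=Q_0\prec_i Q_1\prec_i\dots\prec_i Q_r\preceq_i Q
 \qquad\text{with }Q_1,\dots,Q_r\text{ rooted}.
\end{equation}

\begin{lemma}\label{lem:h}
The vector $h$ is an integer vector in $K^\circ$, with coordinates
\begin{equation}\label{eq:h}
 h_e=r^S_{[e]_S}+r^T_{[e]_T}+
 \begin{cases}0&\text{if $e$ is rooted},\\ 1&\text{if $e$ is unrooted}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
If $R$ covers $Q$, a path of $D_i$ from $Q$ to $R$ meets no third block, so some arc of $D_i$ goes from $Q$ to $R$. By Lemma~\ref{lem:enter}, no arc of the block digraph has two unrooted ends. Along a path from $0$, successive rooted blocks are therefore joined by one arc of length $1$ or by two arcs of length $\frac12$, and an unrooted last block adds $\frac12$. The rooted blocks on a path from $0$ to $Q$ form a chain~\eqref{eq:chain}, and every such chain lies on a path from $0$ to $Q$. Hence $h^i_Q=r^i_Q$ for rooted $Q$, and $h^i_Q=r^i_Q+\frac12$ for unrooted $Q$. The two blocks of an edge are both rooted or both unrooted, which proves~\eqref{eq:h}.

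Write $h=h^S+h^T$, where $h^i\in\mathbb R^E$ has coordinates $h^i_{[e]_i}$. Let $U$ be tight on side $i$, possibly empty, and put $w=h^i-\frac12\chi^U$. The vector $w$ is constant on each block of side $i$ and zero on the ground block. It is nondecreasing along $\preceq_i$, because every arc has length at least $\frac12$. Thus $w\ge0$, and the level sets $\{e:w_e\ge t\}$ with $t>0$ are tight. As a nonnegative combination of their incidence vectors, $w$ lies in $K$. Using the empty set on the other side, we obtain $h-\frac12\chi^U\in K$ for every tight set $U$. Averaging over all $U$ gives $h\in K^\circ$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $x\in\Core$ and $\varepsilon>0$. If $e(C,x)\ge\varepsilon$ for every slack coalition $C$, then $x\ge\varepsilon h$.
\end{lemma}

\begin{proof}
Call $z\in\mathbb Z^E$ \emph{valid} if $z(U)\ge0$ for every tight set $U$, and \emph{strict} if in addition $z(U)>0$ for some tight set $U$. For valid $z$, Lemma~\ref{lem:scaling} expresses $x^\top z$ as a sum of excesses. If $z(U)>0$, this sum is positive at the core allocation $k\chi^U/|U|$, so one of its coalitions is slack. Therefore
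\begin{equation}\label{eq:valid}
 x^\top z\ge0\quad\text{for valid }z,\qquad\qquad
 x^\top z\ge\varepsilon\quad\text{for strict }z.
\end{equation}

For a rooted active block $Q$ of side $i$, choose a path in $J$ from $Q$ to $0$. Let $y(Q)\in\mathbb Z^E$ have the entries $1,-1,1,\dots$ along this path and zero elsewhere. Its entries add up to one on $Q$, and to zero on every other active block of either side. Put $y(0)=0$. For a rooted block $Q$ of side $i$ and a tight set $U$ of side $j$, it follows that
\begin{equation}\label{eq:path}
 y(Q)^\top\chi^U=\begin{cases}1&\text{if $j=i$ and $Q\subseteq U$},\\0&\text{otherwise}.\end{cases}
\end{equation}
This includes the ground block, which contains $o$ and so lies in no tight set.

Fix an edge $e$. On each side $i$, put $r_i=r^i_{[e]_i}$ and choose a chain $Q^i_0\prec_i\dots\prec_i Q^i_{r_i}\preceq_i[e]_i$ as in~\eqref{eq:chain}. Then
\begin{equation}\label{eq:telescope}
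 \chi^{\{e\}}=\sum_{i\in\{S,T\}}\ \sum_{s=1}^{r_i}\bigl(y(Q^i_s)-y(Q^i_{s-1})\bigr)
 +\bigl(\chi^{\{e\}}-y(Q^S_{r_S})-y(Q^T_{r_T})\bigr).
\end{equation}
A tight set of side $i$ that contains $Q^i_{s-1}$ also contains $Q^i_s$, while $U_{Q^i_s}$ contains only the second of these blocks. By~\eqref{eq:path}, each of the $r_S+r_T$ terms of the double sum is strict. A tight set of side $i$ that contains $Q^i_{r_i}$ also contains $e$, so the last term is valid. If $e$ is unrooted, then $Q^S_{r_S}\prec_S[e]_S$, and the tight set $U_{[e]_S}$ shows that the last term is strict as well.

By~\eqref{eq:h}, at least $h_e$ terms of~\eqref{eq:telescope} are strict, and all are valid. Taking the inner product with $x$ and using~\eqref{eq:valid} gives $x_e\ge\varepsilon h_e$.
\end{proof}

\subsection{The formula for the nucleolus}

\begin{theorem}[{cf.~\cite[Theorem~5.6]{LXF}}]\label{thm:main}
Consider an $S$-$T$ transversal game with $|V|\ge3$, $k\ge1$, and nonempty core. Put
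\[
 \varepsilon^*=\frac{k}{\sum_{e\in E}h_e},\qquad \eta=\varepsilon^*h .
\]
\begin{enumerate}
 \item The allocation $\eta$ is the nucleolus.
 \item If the core has more than one point, then $(\eta,\varepsilon^*)$ is the unique optimal solution of $(\mathrm{LP}_2)$.
 \item From one maximum connector packing, $\eta$ can be computed in $O(m^2)$ time by graph searches and longest paths in two acyclic digraphs.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:integer} and~\ref{lem:h}, we have $\eta\in\Core$ and $e(C,\eta)\ge\varepsilon^*$ for every slack coalition $C$. If the core is a single point, this proves the first statement. Otherwise the first statement follows from the second, which we prove next.

Every unfixed coalition is slack, so $(\eta,\varepsilon^*)$ is feasible for $(\mathrm{LP}_2)$. Let $(x,\varepsilon)$ be feasible with $\varepsilon\ge\varepsilon^*$. Every slack coalition $C$ satisfies $e(C,x)\ge\varepsilon^*$: by feasibility if $C$ is unfixed, and by $e(C,x)=e(C,\eta)$ if $C$ is fixed. Lemma~\ref{lem:lower} gives $x\ge\eta$. Both vectors have total $k$, so $x=\eta$. If $\varepsilon>\varepsilon^*$, then $(x',\varepsilon^*)$ is feasible for every $x'\in\Core$ close enough to $\eta$. The core is convex and has more than one point, so we can take $x'\ne\eta$, contrary to what we have just shown. Hence $\varepsilon=\varepsilon^*$.

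For the third statement, the $k$ trees of a side have at most $m$ edges in total. The arcs of $D_i$ entering a given node can therefore be found in $O(m)$ time, and all of $D_i$ in $O(m^2)$ time. Graph searches in $D_S$, $D_T$, and $J$ find the blocks and decide which are rooted. Contract each block of $D_i$ to a vertex and delete the loops. Give weight one to the rooted active blocks and weight zero to the others. The resulting digraph is acyclic, and $r^i_Q$ is the largest weight of a path from $0$ to $Q$. One pass in topological order computes all these numbers, and~\eqref{eq:h} gives $h$.
\end{proof}

A maximum connector packing can be found by a polynomial time combinatorial algorithm~\cite{Keijsper}, so the same holds for the nucleolus when the core is nonempty.

The lemmas also describe $h$ without reference to blocks. If $y$ is an integer vector in $K^\circ$, then Lemmas~\ref{lem:integer} and~\ref{lem:lower} give $y\ge h$. Thus $h$ is the coordinatewise least integer vector in the relative interior of the cone generated by the core. This resembles Peleg's theorem~\cite{Peleg} that the nucleolus of a homogeneous constant-sum weighted majority game is its normalized minimum integer representation.

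\begin{example}
Let $S=\{s_1,s_2\}$ and $T=\{t_1,t_2\}$. Join $s_1$ to $s_2$ by two edges $a,a'$ and $t_1$ to $t_2$ by two edges $b,b'$, and add the cross edges $c=s_1t_1$ and $d=s_2t_2$. Every connector needs a cross edge, so $\{a,b,c\}$ and $\{a',b',d\}$ form a maximum packing and $k=2$.

The nonempty tight sets of side $S$ are $\{c,d\}$ and $\{b,b',c,d\}$, so its active blocks are $\{b,b'\}\prec_S\{c,d\}$. Symmetrically, those of side $T$ are $\{a,a'\}\prec_T\{c,d\}$. The two copies of $\{c,d\}$ are unrooted, and each has longest path length $\frac32$. Hence $h$ is $1$ on the internal edges and $3$ on the cross edges, and the nucleolus pays them $\frac15$ and $\frac35$, respectively. For the edge $c$, identity~\eqref{eq:telescope} gives
\[
 x_c=x_b+x_a+(x_c-x_b-x_a).
\]
On the core, the three terms are the excesses of the slack coalitions $\{b\}$, $\{a\}$, and $\{c,d\}$.
\end{example}

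\end{document}
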